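# Entropy Lower Bounds for Differentially Private Learning with a Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Hsu (2011) learn with pure differential privacy by running the exponential mechanism on a cover of the hypothesis class, computed under a public reference distribution. Suppose the data has density at most $\kappa$ relative to the reference. In the realizable case, their method achieves $\alpha$-privacy and error $\epsilon$ with about $\ln N/(\alpha\epsilon)$ examples, where $N$ is the covering number at a scale of order $\epsilon/\kappa$. We ask how much of the coefficient $\ln N$ can be saved by a possibly improper learner designed for one particular class.

For bounds that hold at all $\epsilon$ and $\kappa$ with $\kappa/\epsilon\le\lambda$, the largest possible saving is a factor of $\Theta(\sqrt{\ln\lambda})$, up to a constant change in the scale of the cover. We first prove that for every class and reference, the coefficient is at least of order $\ln N/\sqrt{\ln\lambda}$, less an additive constant. Standard packing arguments give only $\ln N/\ln\lambda$. For arbitrarily large $\lambda$, we then construct classes that attain the new bound. They have doubling dimension $O(d)$ and entropy $\Theta(d\ln\lambda)$, with $d$ at least of order $\ln^2\lambda$, yet their coefficient is $\Theta(d\sqrt{\ln\lambda})$. Finally, for linear separators on the sphere in dimension $n\ge6$, with $\kappa\ge8$ and small $\epsilon$, the original bound is optimal up to a constant, even for improper learners.

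## 1 Introduction

Pure differential privacy makes it impossible to learn even thresholds under all continuous data distributions. Chaudhuri and Hsu (2011), who proved this for proper learners, also proposed a remedy. The learner is given a public reference distribution $\mathcal U$, and the unlabeled data is assumed to have density at most $\kappa$ relative to $\mathcal U$. A cover of the class at scale $\epsilon/(4\kappa)$ under $\mathcal U$ is then a cover at scale $\epsilon/4$ under the data, and the exponential mechanism can select from it. In the realizable case, for $\alpha\le1$, this takes

$$O\left(\frac{1+\ln N(\epsilon/(4\kappa))}{\alpha\epsilon}\right)\tag{1}$$

examples, where $N(r)$ is the covering number of the class under $\mathcal U$. For doubling dimension $d\ge1$, the numerator is $O(d\ln(2\kappa/\epsilon))$.

This algorithm uses nothing about the class except its metric. How much better can a learner do if it exploits the structure of the class and may output any classifier?

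At one fixed accuracy, the gain can be unbounded. Point functions have arbitrarily large covers, but can be learned improperly to constant error from $O(1/\alpha)$ examples (Beimel et al., 2010, 2013). However, (1) is a guarantee at every accuracy, and its numerator depends only on $\kappa/\epsilon$. We therefore compare it with the best guarantee of the same form. Let $\Phi_\alpha(\lambda)$ be the smallest number such that $\Phi_\alpha(\lambda)/(\alpha\epsilon)$ examples suffice whenever $\kappa/\epsilon\le\lambda$.

Our first result is that for every class, every reference and every $\lambda\ge300$,

$$1+\Phi_\alpha(\lambda)=\Omega\left(\frac{\ln N(96/\lambda)}{\sqrt{\ln\lambda}}\right).$$

No bound on the VC dimension or the doubling dimension is assumed. One consequence concerns a finite class $\mathcal H$ on a finite domain $\mathcal X$. The generic distribution-free bound $O(\ln|\mathcal H|/(\alpha\epsilon))$ can never be improved, at all accuracies together, by more than a factor of order $\sqrt{\ln|\mathcal X|}$, up to an additive constant in the coefficient.

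The proof turns private learners into a short description of the target. A learner with constant accuracy shows that about $\Phi_\alpha$ counterexamples identify the target, but naming each one may take $\ln\lambda$ bits. A learner with high accuracy supplies, for about $\Phi_\alpha$ further bits, a small region that contains most future counterexamples. If we obtain a new region once every $\sqrt{\ln\lambda}$ scales, each counterexample costs only $O(\sqrt{\ln\lambda})$ bits.

Our second result is that the square root is correct. For arbitrarily large $\lambda$, and suitable $d=\Omega(\ln^2\lambda)$, we build a class with doubling dimension $O(d)$ and entropy $\Theta(d\ln\lambda)$ for which $\Phi_\alpha(\lambda)=O(d\sqrt{\ln\lambda})$ when $\alpha\le1$. Its hypotheses are lists of linear equations over $\mathbb F_2$, which an improper learner can check using short fingerprints. An equation needs a long fingerprint only if much of the data reaches it. Smoothness then leaves very few possibilities for the earlier part of the list.

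Our third result treats the main example of Chaudhuri and Hsu: linear separators through the origin in $\mathbb R^n$, with the uniform reference on the sphere. For $n\ge6$, $\kappa\ge8$ and small $\epsilon$, every private learner needs $\Omega(n\ln(\kappa/\epsilon)/(\alpha\epsilon))$ examples. This matches their bound at each accuracy separately.

All of our results concern pure privacy and ignore computation. They are stated for realizable data, so the lower bounds also apply to agnostic learners.

Section 2 fixes the model. Section 3 proves the general lower bound, Section 4 gives the matching construction, and Section 5 treats linear separators. The remaining proofs are in the appendix.

### 1.1 Related work

Kasiviswanathan et al. (2008) proved the generic upper bound for finite classes. Beimel et al. (2013) characterized distribution-free pure private learning, up to logarithmic factors in $1/\epsilon$, by the size of probabilistic representations. Feldman and Xiao (2015) identified this size with one-way communication complexity and bounded it below by the Littlestone dimension. These quantities are defined at constant accuracy, where point functions rule out a general comparison with entropy. Our Lemma 2 is a local version of the representation argument of the first paper, combined with a minimax step as in the second.

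The best general comparison with $\ln N$ that we know from earlier methods loses a factor of $\ln\lambda$. It comes from applying a packing bound at each dyadic scale and summing. Such packing bounds appear in Hardt and Talwar (2010), Beimel et al. (2010), and the label privacy results of Chaudhuri and Hsu (2011). For finite classes, the VC lower bound and Sauer's lemma similarly lose a factor of $\ln|\mathcal X|$. We replace both losses by their square roots.

Haghtalab et al. (2020) give private learners for VC classes under smooth distributions. Blanchard et al. (2026) show that a generalized smoothness condition characterizes the distribution families that allow private learning with VC-dependent sample size. Our question is instead about the sample size for each fixed class and reference.

**Other lower bounds for private learning.** For linear separators, Feldman and Xiao (2015) give strong lower bounds on integer grids under unrestricted distributions. Nguyen et al. (2020) give a packing bound for large-margin learning that is linear in the dimension of their construction. Our Theorem 3 gives the joint dependence on $n$, $\kappa$ and $\epsilon$ for the spherical reference. Under approximate privacy, Dharangutte and Sanyal (2026) prove lower bounds that add over independent subclasses.

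## 2 Preliminaries

### 2.1 Privacy model

An algorithm $\mathcal A$ is *$\alpha$-private* (Dwork et al., 2006) if $\Pr[\mathcal A(S)\in G]\le e^\alpha\Pr[\mathcal A(S')\in G]$ for all sets $G$ of outputs and all datasets $S,S'$ that differ in one labeled example.

Suppose that a score $\psi_S(g)$ changes by at most $1/n$ when one example changes. Then choosing $g$ with probability proportional to $\exp(-\alpha n\psi_S(g)/2)$ is $\alpha$-private. This is the exponential mechanism of McSherry and Talwar (2007). We also need a standard form of group privacy.

**Lemma 1.** *Let $\mathcal A$ be $\alpha$-private on $m$ examples, and let $\mathcal P,\mathcal P'$ have total variation distance at most $\tau$. For every set $G$ of outputs,*

$$\Pr_{S'\sim\mathcal P'^m}[\mathcal A(S')\in G]\ge e^{-4\alpha\tau m}\left(\Pr_{S\sim\mathcal P^m}[\mathcal A(S)\in G]-\tfrac14\right).$$

*Proof.* Couple $S$ and $S'$ so that they differ in at most $\tau m$ positions in expectation. With probability at least $3/4$, they differ in at most $4\tau m$ positions. On that event, apply the privacy inequality once for each differing position. $\square$

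### 2.2 Learning model

Fix a class $\mathcal H$ of classifiers $\mathcal X\to\{\pm1\}$ and a distribution $\mathcal U$ on $\mathcal X$. A distribution $\mathcal D$ is *$\kappa$-smooth* if $\mathcal D(E)\le\kappa\,\mathcal U(E)$ for all measurable $E$. We write $(\mathcal D,f)$ for the law of $(x,f(x))$ with $x\sim\mathcal D$, and $\rho_{\mathcal D}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$.

Let $m(\alpha,\epsilon,\kappa)$ be the least $m$ for which some $\alpha$-private algorithm has the following guarantee. For every $h\in\mathcal H$ and every $\kappa$-smooth $\mathcal D$, given $m$ independent examples from $(\mathcal D,h)$, it outputs $g$ with $\rho_{\mathcal D}(g,h)\le\epsilon$ with probability at least $3/4$. The output need not lie in $\mathcal H$. As usual, we assume that $g(x)$ is jointly measurable in the output and in $x$.

**Definition 1.** The *sample coefficient* of $(\mathcal H,\mathcal U)$ is

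$$\Phi_\alpha(\lambda)=\sup\{\alpha\epsilon\cdot m(\alpha,\epsilon,\kappa):\ 0<\epsilon<1,\ \kappa\ge1,\ \kappa/\epsilon\le\lambda\}.$$

A different learner may be used for each pair $(\epsilon,\kappa)$.

### 2.3 Additional definitions and notation

Distances refer to $\rho_{\mathcal U}$ unless stated otherwise. An *$r$-packing* is a set whose pairwise distances exceed $r$. The *covering number* $N(r)$ is the least number of closed balls of radius $r$, centered in $\mathcal H$, that cover $\mathcal H$. A maximal $r$-packing is an $r$-cover. The *doubling dimension* is at most $d$ if every ball can be covered by $2^d$ balls of half its radius.

We write $\operatorname{err}(g,S)$ for the fraction of $S$ that $g$ mislabels. The letters $c,C,C_0,C_1$ denote positive universal constants. In this notation, the proof of Theorem 4 of Chaudhuri and Hsu (2011) gives $\Phi_\alpha(\lambda)\le C(1+\ln N(1/(4\lambda)))$ for $\alpha\le1$.

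## 3 A lower bound for every hypothesis class

**Theorem 1.** *For every class $\mathcal H$, reference $\mathcal U$, $\alpha>0$ and $\lambda\ge300$,*

$$\ln N(96/\lambda)\le C\,(1+\Phi_\alpha(\lambda))\sqrt{\ln\lambda}.$$

**Corollary 1.** *Let $\mathcal X$ be finite. Suppose that for every $\epsilon\in(0,1)$, some $\alpha$-private algorithm learns $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ under all distributions, with error $\epsilon$ and confidence $3/4$, from at most $M/(\alpha\epsilon)$ examples. Then $\ln|\mathcal H|\le C(1+M)\sqrt{\ln(300|\mathcal X|)}$.*

*Proof.* Take $\mathcal U$ uniform and $\lambda=300|\mathcal X|$. Then $N(96/\lambda)=|\mathcal H|$ and $\Phi_\alpha(\lambda)\le M$. $\square$

To prove Theorem 1, we may assume that $\Phi_\alpha(\lambda)$ is finite. Set

$$r=96/\lambda,\qquad b=\sqrt{\ln(1/r)}\ge1,\qquad B=288\,\Phi_\alpha(\lambda)+2.$$

Fix a finite $r$-packing $P\subseteq\mathcal H$. It suffices to show that $\ln|P|\le29Bb$.

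### 3.1 From learners to local priors

We first make the domain finite. Partition $\mathcal X$ into cells according to the labels given by the members of $P$, and discard the cells of $\mathcal U$-measure zero.

A learner on $\mathcal X$ gives a learner on cells as follows. Replace each input cell by an independent draw from $\mathcal U$ conditioned on that cell, and run the learner to obtain $g$. Then label each cell by the value of $g$ at a fresh draw from that cell.

This preserves privacy, and it lifts $\kappa$-smooth distributions on cells to $\kappa$-smooth distributions on $\mathcal X$. For a target in $P$, the expected error on cells, given $g$, equals the error of $g$. By Markov's inequality, the new learner has error at most $3\epsilon$ with probability at least $\frac34\cdot\frac23=\frac12$. For the rest of this section, $\mathcal X$ is the finite set of cells.

**Lemma 2.** *For each $\eta\in[r,1]$ and each classifier $f$, there is a distribution $Q_{\eta,f}$ on classifiers with the following property. For every $h\in P$ with $\rho_{\mathcal U}(f,h)\le\eta$, there are a distribution $\nu$ on classifiers and a set $Z\subseteq\mathcal X$ such that:*

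1. *$\nu(g)\le e^BQ_{\eta,f}(g)$ for all $g$;*
2. *$\rho_{\mathcal U}(g,h)\le\eta/8$ for all $g$ in the support of $\nu$;*
3. *$\mathcal U(Z)<r$, and $\Pr_{g\sim\nu}[g(x)\ne h(x)]\le1/8$ for every $x\notin Z$.*

*Proof.* Let $\epsilon=\eta/48$ and $\kappa=2\eta/r$, so that $\kappa/\epsilon=\lambda$. Take an optimal learner for these parameters, transferred to cells. Let $Q_{\eta,f}$ be the law of its output on $m=m(\alpha,\epsilon,\kappa)$ examples from $(\mathcal U,f)$.

Let $\mathcal D'$ be any $(1/r)$-smooth distribution, and put $\mathcal D=(1-\eta/2)\,\mathcal U+(\eta/2)\mathcal D'$. Then $\mathcal D$ is $\kappa$-smooth, and $(\mathcal D,h)$ is within total variation $3\eta/2$ of $(\mathcal U,f)$. By Lemma 1, the set $G=\{g:\rho_{\mathcal D}(g,h)\le\eta/16\}$ satisfies

$$Q_{\eta,f}(G)\ge\tfrac14e^{-6\alpha\eta m}\ge e^{-B}.$$

Every $g\in G$ has $\rho_{\mathcal U}(g,h)\le\eta/8$ and $\rho_{\mathcal D'}(g,h)\le1/8$. Conditioning $Q_{\eta,f}$ on $G$ therefore gives a $\nu$ that satisfies the first two properties and has $\mathbb E_{g\sim\nu}\,\rho_{\mathcal D'}(g,h)\le1/8$.

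This expectation is bilinear in $(\nu,\mathcal D')$. The distributions $\nu$ with the first two properties form a compact convex set, and so do the $(1/r)$-smooth distributions. By the minimax theorem, a single $\nu$ works for every $\mathcal D'$.

Let $Z$ be the set of points at which this $\nu$ errs with probability more than $1/8$. If $\mathcal U(Z)\ge r$, then $\mathcal D'=\mathcal U(\cdot\mid Z)$ gives a contradiction. $\square$

We fix one pair $(\nu,Z)$ for each admissible triple $(\eta,f,h)$.

### 3.2 Proof of Theorem 1

Let $R=2(b+1)r$, and let $P'$ be a maximal $2R$-packing of $P$. The main task is to prove

$$\ln|P'|\le26Bb.\tag{2}$$

If $R\ge1/2$, then $|P'|=1$, so assume $R<1/2$. Let $\eta_i=e^{-ib}$, and let $J$ be the largest integer with $\eta_J\ge R$. Then $0\le J\le b$.

**Step 1: a short sequence of counterexamples.** Let $Q_0=Q_{1,\mathbf 1}$, where $\mathbf 1$ is the constant classifier. We run the weighted majority algorithm (Littlestone and Warmuth, 1994) with prior $Q_0$. Given points $x_1,\dots,x_{n-1}$, give each classifier $g$ the weight

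$$Q_0(g)\,2^{-|\{l<n:\ g(x_l)=f_l(x_l)\}|},$$

and let $f_n$ be the weighted majority vote, with ties broken toward $+1$. This recursive definition depends only on the points, and not on any target.

Now fix $h\in P'$ and write $e_n=\rho_{\mathcal U}(f_n,h)$. Let $t_0=1$, and let $(\nu_0,Z_0)$ be the pair for $(1,\mathbf 1,h)$. For $1\le i\le J$, let $t_i$ be the first time $n$ at which $e_n\le\eta_i$, and let $(\nu_i,Z_i)$ be the pair for $(\eta_i,f_{t_i},h)$.

At time $n$, if $e_n\le R$, we stop and set $T=n-1$. Otherwise, let $i(n)$ be the largest $i\le J$ with $t_i\le n$, and draw $x_n$ from $\mathcal U$ conditioned on

$$E_n=\{x:f_n(x)\ne h(x)\}\setminus(Z_0\cup\dots\cup Z_{i(n)}).$$

We have

$$\mathcal U(E_n)\ge e_n/2\qquad\text{and}\qquad e_n>\eta_{i(n)+1}.\tag{3}$$

The first inequality holds because $(J+1)r\le R/2$. The second follows from the definition of $i(n)$ if $i(n)<J$, and from $e_n>R>\eta_{J+1}$ if $i(n)=J$.

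After $n$ points have been drawn, the total weight is at most $(3/4)^n$. Since $h(x_l)=-f_l(x_l)$, a weight is halved exactly when its classifier disagrees with $h$. Every $x_l$ lies outside $Z_0$, so Lemma 2 and Jensen's inequality show that the total weight is at least $e^{-B}2^{-n/8}$. As $\ln(4/3)-(\ln2)/8>1/5$, the process always stops, with

$$T\le5B.\tag{4}$$

Also $t_J\le T+1$, because $\eta_J\ge R$.

**Step 2: small regions containing the counterexamples.** After the process stops, draw $g_i\sim\nu_i$ for $1\le i\le J$, independently given $x_1,\dots,x_T$.

For $n\le T$, let $j_n$ be the least $j\in\{0,\dots,i(n)-1\}$ such that $g_{i(n)-j}(x_n)=h(x_n)$, and put

$$G_n=\{x:g_{i(n)-j_n}(x)\ne f_n(x)\}.$$

If there is no such $j$, put $j_n=i(n)$ and $G_n=\mathcal X$. In both cases $x_n\in G_n$, and the triangle inequality and (3) give

$$\mathcal U(G_n)\le e_n+\eta_{i(n)-j_n}\le2e^{(j_n+1)b}e_n.\tag{5}$$

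The point $x_n$ avoids $Z_1,\dots,Z_{i(n)}$. Hence, conditionally on all the points, $\Pr[j_n\ge j]\le8^{-j}$, and so

$$\mathbb E[\,j_n+1\mid x_1,\dots,x_T\,]\le8/7.\tag{6}$$

**Step 3: guessing the transcript.** The *transcript* $w$ consists of $T$, the times $t_i$, the classifiers $g_i$ and the pairs $(j_n,x_n)$. Let $\pi_h$ be its law. We compare $\pi_h$ with the law $\pi$ of the following procedure, which does not know $h$.

First draw the $J+1$ gaps between consecutive terms of $t_0,t_1,\dots,t_J,T+1$, and then draw $j_1,\dots,j_T$. These draws are independent, and each takes the value $j\ge0$ with probability $2^{-j-1}$. Next, proceed through the times $n=1,\dots,T+1$. At time $n$, draw $g_i\sim Q_{\eta_i,f_n}$ for each $i\ge1$ with $t_i=n$. Then, if $n\le T$, draw $x_n\sim\mathcal U(\cdot\mid G_n)$. Abort if $j_n>i(n)$ or if $G_n$ is empty. Each draw depends only on earlier ones, so this is well defined.

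The gaps sum to $T$. For $w$ in the support of $\pi_h$, Lemma 2, (3) and (5) give

$$\begin{aligned}
\ln\frac{\pi_h(w)}{\pi(w)}
&\le(T+J+1)\ln2+JB+\sum_{n=1}^T\left((j_n+1)\ln2+\ln\frac{\mathcal U(G_n)}{\mathcal U(E_n)}\right)\\
&\le(J+1)(B+1)+(b+3)\sum_{n=1}^T(j_n+1).
\end{aligned}$$

Taking expectations and using (4) and (6), with $b\ge1$ and $B\ge2$,

$$\mathrm{KL}(\pi_h\,\|\,\pi)\le(b+1)(B+1)+\tfrac{40}{7}(b+3)B\le26Bb.$$

A transcript determines $f_{T+1}$, which is within distance $R$ of its target. The supports of the laws $\pi_h$, for $h\in P'$, are therefore disjoint. One of these supports has $\pi$-measure at most $1/|P'|$. For the corresponding $h$, Jensen's inequality gives $\mathrm{KL}(\pi_h\|\pi)\ge\ln|P'|$. This proves (2).

**Step 4: the remaining scales.** Let $\eta\in[r,1]$, and consider the members of $P$ within distance $\eta$ of some $f$. By Lemma 2, the classifiers within distance $\eta/8$ of any one of them have $Q_{\eta,f}$-measure at least $e^{-B}$. An $(\eta/4)$-packing of these members therefore has size at most $e^B$. So they can be covered by at most $e^B$ balls of radius $\eta/4$ centered in $P$.

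Start from the balls of radius $\min\{1,2R\}$ around $P'$, which cover $P$, and refine them until the radius is at most $r$. This takes at most $\lceil\log_4(4(b+1))\rceil\le3b$ rounds. Each final ball contains one member of $P$. Hence $\ln|P|\le26Bb+3Bb=29Bb$. $\square$

## 4 A matching upper bound

We now show that the factor $\sqrt{\ln\lambda}$ in Theorem 1 cannot be reduced. This remains true for classes whose entropy is, up to a constant, as large as their doubling dimension permits.

**Theorem 2.** *Let $k\ge3$ be an integer, let $d\ge k^4$ be a multiple of $k$, and put $\lambda=2^{4k^2}$. There are a finite class $\mathcal H$ and a reference $\mathcal U$ such that:*

1. *the doubling dimension is at most $5d$, and $\log_2N(96/\lambda)=2k^2d=\frac d2\log_2\lambda$;*
2. *for all $\alpha\in(0,1]$, $\epsilon\in(0,1)$ and $\kappa\ge1$,*
$$m(\alpha,\epsilon,\kappa)\le C\cdot\frac{kd+k^3\ln(k\kappa/\epsilon)}{\alpha\epsilon}.$$

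*In particular, for $\alpha\le1$,*

$$\Phi_\alpha(\lambda)=O\big(d\sqrt{\ln\lambda}\big)=O\left(\frac{\ln N(96/\lambda)}{\sqrt{\ln\lambda}}\right).$$

The learner relies on smoothness, so Theorem 2 does not show that Corollary 1 is tight.

### 4.1 The hypothesis class

Let $s=d/k$ and $\Omega=(\mathbb F_2^s\times\mathbb F_2^k\times\mathbb F_2^s\times\mathbb F_2^k)^k$. We write a point of $\Omega$ as $x=(a_j,v_j,a'_j,v'_j)_{j=1}^k$.

A tuple $A=(A_1,\dots,A_k)$ of $k\times s$ matrices over $\mathbb F_2$ defines a classifier $h_A$, which examines the *levels* $j=1,\dots,k$ in order:

- If $A_ja_j\ne v_j$, it stops and outputs $+1$.
- Otherwise, if $A_ja'_j\ne v'_j$, it stops and outputs $-1$.
- Otherwise, $x$ *passes* level $j$.

A point that passes every level is labeled $+1$. A point of $\Omega$ *reaches* level $j$ if it passes all earlier levels.

The class $\mathcal H$ consists of $2k$ independent copies of this class, with geometrically decreasing weights. Its domain is $\mathcal X=\{1,\dots,2k\}\times\Omega$. A hypothesis uses an arbitrary tuple $A^{(i)}$ on copy $i$, and the reference is

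$$\mathcal U(i,x)=\frac{2^{-i}}{(1-4^{-k})\,|\Omega|}.$$

### 4.2 Algorithm

We describe the learner for one copy. To represent examples from other copies, we add a point $\bot$. It reaches no level, and all classifiers below label it $+1$. Fix $\gamma\in(0,1/2)$ and put $\ell=\lceil\log_2(1/\gamma)\rceil$.

The candidate outputs use the fingerprints of Freivalds (1977). Let $p\in\{0,\dots,\ell\}^k$, and let $u=(u_{j,t})_{j\le k,\,t\le2\ell}$ be vectors in $\mathbb F_2^k$. The classifier $g_{A,p,u}$ is defined like $h_A$, except that each equation $A_ja=v$ at level $j$ is replaced by the weaker condition

$$u_{j,t}\cdot(A_ja-v)=0\quad\text{for all }t\le2p_j.$$

Let $\mathcal G$ be the set of distinct functions obtained in this way. For a dataset $S_1$, let $\hat q_j(A)$ be the fraction of its points that reach level $j$ under $h_A$.

> **Algorithm $\mathcal A$.**
>
> **Input:** $2n$ labeled examples from $\Omega\cup\{\bot\}$, and parameters $\alpha,\gamma$.
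>
> **Output:** a classifier in $\mathcal G$.
>
> 1. Let $S_1$ be the first $n$ examples and $S_2$ the rest.
> 2. For each $g\in\mathcal G$, compute
> $$\varphi(g)=\min_{(A,p,u):\ g_{A,p,u}=g}\ \max\Big(\{\operatorname{err}(h_A,S_1)\}\cup\{2^{p_j-2}\gamma-\hat q_j(A):p_j\ge1\}\Big).$$
> 3. Put $\psi(g)=\varphi(g)+\operatorname{err}(g,S_2)$. Return $g$ with probability proportional to $\exp(-\alpha n\psi(g)/2)$.

The score $\varphi$ allows a long fingerprint at a level only if many examples reach that level.

### 4.3 Privacy and learning guarantees

**Proposition 1.** *Algorithm $\mathcal A$ is $\alpha$-private.*

*Proof.* Changing an example in $S_1$ changes $\varphi(g)$ by at most $1/n$. Changing an example in $S_2$ changes $\operatorname{err}(g,S_2)$ by at most $1/n$. The set $\mathcal G$ does not depend on the data, so the guarantee of the exponential mechanism applies. $\square$

**Proposition 2.** *Let $\alpha\in(0,1]$, $\kappa\ge1$ and $\Lambda=sk+k^2\ln(2\kappa/\gamma)$. Let $\mathcal D$ be a distribution on $\Omega\cup\{\bot\}$ with $\mathcal D(x)\le\kappa/|\Omega|$ for all $x\in\Omega$. If $n\ge C_1\Lambda/(\alpha\gamma)$, then for every target $h_{A^*}$, the output of $\mathcal A$ on examples from $(\mathcal D,h_{A^*})$ has expected error at most $20\gamma$.*

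The proofs of Proposition 2 and Theorem 2 are in Appendix A.

## 5 Example: linear separators in $\mathbb R^n$

Let $\mathcal H$ consist of the classifiers $h_w(x)=\operatorname{sign}(w\cdot x)$ with $w\in\mathbb S^{n-1}$, and let $\mathcal U$ be uniform on $\mathbb S^{n-1}$. The doubling dimension is $O(n)$. For $\alpha\le1$, Chaudhuri and Hsu's learner therefore uses $O(n\ln(2\kappa/\epsilon)/(\alpha\epsilon))$ examples. For this class, improper learning saves only a constant factor.

**Theorem 3.** *There are universal constants $c,\epsilon_0>0$ such that for all $n\ge6$, $\kappa\ge8$, $0<\epsilon\le\epsilon_0$ and $\alpha>0$,*

$$m(\alpha,\epsilon,\kappa)\ge c\cdot\frac{n\ln(\kappa/\epsilon)}{\alpha\epsilon}.$$

The proof, in Appendix B, places mass $4\epsilon$ on a thin slab around the target hyperplane. The signed indicators of different slabs are nearly orthogonal, so no classifier is accurate on too many of them.

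## A Proofs from Section 4

### A.1 Some lemmas

Let $F$ be a nonempty set of $k\times s$ matrices over $\mathbb F_2$. Call $a\in\mathbb F_2^s$ *predictable for $F$* if there is a vector $v(a)$ such that $Ma=v(a)$ for more than $7/8$ of the matrices $M\in F$. The next lemma adapts the usual Parseval bound on list size for the Hadamard code (cf. Goldreich and Levin, 1989).

**Lemma 3.** *If a fraction $\delta>0$ of all vectors are predictable for $F$, then $|F|\le2(4/\delta)^k$.*

*Proof.* Let $Y$ be the set of predictable vectors. By Markov's inequality, at least half of the matrices $M\in F$ satisfy $Ma=v(a)$ for at least $3/4$ of the vectors $a\in Y$.

Let $w$ be the $l$-th row of such a matrix. The function $a\mapsto\mathbf 1_Y(a)(-1)^{v(a)_l}$ has Fourier coefficient at least $\delta/2$ at $w$. Its squared Fourier coefficients sum to $\delta$. So each of the $k$ rows has at most $4/\delta$ possible values. $\square$

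Let $\mu$ be a measure on labeled tuples $(a,v,a',v',y)$. For a matrix $M$, define

$$\begin{aligned}
\operatorname{pass}(M)&=\mu(Ma=v,\ Ma'=v'),\\
\operatorname{miss}(M)&=\mu(Ma\ne v,\ y=-1)+\mu(Ma=v,\ Ma'\ne v',\ y=+1).
\end{aligned}$$

These are the mass that passes a level with matrix $M$, and the mass that stops there with the wrong label.

**Lemma 4.** *Suppose that $\mu$ has total mass at most $1$, and that its marginal on $(a,v,a',v')$ is at most $\kappa$ times the uniform distribution. For every $\beta>0$, at most $(4\kappa/\beta)^{k+1}$ matrices $M$ satisfy both $\operatorname{pass}(M)\ge11\beta$ and $\operatorname{miss}(M)\le\beta$.*

*Proof.* Let $F$ be the set of these matrices. Assume that it is nonempty, so that $\beta<1$. For a fixed tuple and $M$ uniform in $F$, put

$$\theta_1=\Pr[Ma=v],\qquad\theta_2=\Pr[Ma=v,\ Ma'=v'].$$

Whatever its label, the tuple counts toward $\operatorname{miss}(M)$ with probability at least $\min\{1-\theta_1,\theta_1-\theta_2\}$.

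Say that the tuple has *type I* if $\theta_1>7/8$, and *type II* if $\theta_1\ge\beta$ and $\theta_2>7\theta_1/8$. A tuple of neither type satisfies

$$\theta_2\le\beta+8\min\{1-\theta_1,\theta_1-\theta_2\}.$$

Integrating with respect to $\mu$ gives

$$11\beta\le\mathbb E\operatorname{pass}(M)\le\beta+8\,\mathbb E\operatorname{miss}(M)+\mu(\text{type I or II})\le9\beta+\mu(\text{type I or II}).$$

Thus one of the two types has $\mu$-measure at least $\beta$, and hence uniform measure at least $\beta/\kappa$.

If it is type I, at least a $\beta/\kappa$ fraction of the vectors $a$ are predictable for $F$. If it is type II, fix $(a,v)$ so that at least a $\beta/\kappa$ fraction of the pairs $(a',v')$ give type II tuples. Then $F'=\{M\in F:Ma=v\}$ has size at least $\beta|F|$, and at least a $\beta/\kappa$ fraction of the vectors $a'$ are predictable for $F'$. In both cases, Lemma 3 gives

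$$|F|\le(2/\beta)(4\kappa/\beta)^k\le(4\kappa/\beta)^{k+1}.\qquad\square$$

**Lemma 5.** *Under the assumptions of Proposition 2, with probability at least $1-\gamma$ over $S_1$,*

$$|\{g\in\mathcal G:\varphi(g)\le2^i\gamma\}|\le e^{C_0(i+1)\Lambda}\quad\text{for all integers }i\ge0.$$

*Here $C_0$ does not depend on $C_1$, provided $C_1$ is large enough.*

*Proof.* Since $\varphi\le1\le2^\ell\gamma$, it suffices to treat $i\le\ell$. Put $\beta_i=2^{i+1}\gamma$.

A prefix $(A_1,\dots,A_{j-1})$ defines a measure $\mu$ as follows. Restrict $(\mathcal D,h_{A^*})$ to the points that reach level $j$ under this prefix, and keep only the level-$j$ coordinates and the label. This measure satisfies the assumptions of Lemma 4.

Call the empty prefix *$i$-plausible*. Call the extension of an $i$-plausible prefix by $A_j$ *$i$-plausible* if $\operatorname{pass}(A_j)\ge11\beta_i$ and $\operatorname{miss}(A_j)\le\beta_i$ under that prefix's measure. This notion does not depend on the sample. By Lemma 4, the number of $i$-plausible prefixes of any given length is at most

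$$K=(2\kappa/\gamma)^{k(k+1)}.$$

Fix an $i$-plausible prefix and an extension $A_j$ that is not $i$-plausible. Consider the event that, on $S_1$, the empirical value of $\operatorname{pass}(A_j)$ is at least $22\beta_i$ and the empirical value of $\operatorname{miss}(A_j)$ is at most $\beta_i/2$. By the multiplicative Chernoff bounds, its probability is at most $e^{-\beta_in/8}\le e^{-\gamma n/4}$. There are at most $(\ell+1)kK2^{sk}=e^{O(\Lambda)}$ such events. For large $C_1$, with probability at least $1-\gamma$ none of them occurs. Assume this from now on.

Let $\varphi(g)\le2^i\gamma$, and let $(A,p,u)$ attain the minimum in the definition of $\varphi(g)$. Let $j$ be the last level with $p_j\ge i+8$, or $j=1$ if there is none. If $j>1$, then

$$\hat q_j(A)\ge2^{i+6}\gamma-2^i\gamma\ge22\beta_i,\qquad\operatorname{err}(h_A,S_1)\le\beta_i/2.$$

So at every level before $j$, the empirical pass value is at least $22\beta_i$ and the empirical miss value is at most $\beta_i/2$. By induction on the level, $(A_1,\dots,A_{j-1})$ is $i$-plausible.

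The function $g$ is determined by $p$, $u$, this prefix, the matrix $A_j$, and the row vectors $u_{l,t}^{\mathsf T}A_l$ for $l>j$ and $t\le2p_l\le2(i+7)$. The number of possibilities is therefore at most

$$(\ell+1)^k\cdot2^{2\ell k^2}\cdot K\cdot2^{sk}\cdot2^{2(i+7)sk}\le e^{C_0(i+1)\Lambda}.\qquad\square$$

### A.2 Proof of Proposition 2

**A candidate with small score.** Let $q_j$ be the $\mathcal D$-probability of reaching level $j$ under $h_{A^*}$, and let $q_{k+1}$ be the probability of passing every level. Let $p_j$ be the least nonnegative integer with $2^{p_j}\gamma\ge q_j$. Then $p_j\le\ell$.

Choose $u$ uniformly at random. A true equation always satisfies its fingerprint condition. A false equation at level $j$ does so with probability $4^{-p_j}$. A point can be mislabeled only if its first false equation goes undetected. Writing $\omega(q)=\min\{1,\gamma^2/q^2\}$, with $\omega(0)=1$, we get

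$$\mathbb E_u\,\rho_{\mathcal D}(g_{A^*,p,u},h_{A^*})\le\sum_{j=1}^k(q_j-q_{j+1})\,\omega(q_j)\le\int_0^\infty\omega(q)\,dq=2\gamma,$$

since $\omega$ is nonincreasing. Fix $u$, independently of the sample, so that $g^*=g_{A^*,p,u}$ has error at most $2\gamma$.

If $p_j\ge1$, then $q_j>2^{p_j-1}\gamma\ge\gamma$. For large $C_1$, the Chernoff bounds show that with probability at least $1-\gamma$, we have $\hat q_j(A^*)\ge q_j/2$ for all such $j$, and also $\operatorname{err}(g^*,S_2)\le4\gamma$. On this event, $\varphi(g^*)=0$ and $\psi(g^*)\le4\gamma$.

**The output has small score.** Assume this event and the event of Lemma 5. Group the candidates with $\psi(g)>8\gamma$ by the interval $(2^{i-1}\gamma,2^i\gamma]$, $i\ge4$, that contains their score. Since $\varphi\le\psi$ and $2^{i-1}-4\ge2^{i-2}$, the probability of returning one of these candidates is at most

$$\sum_{i\ge4}\exp\left(C_0(i+1)\Lambda-2^{i-3}\alpha\gamma n\right)\le\gamma.$$

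The last inequality holds for large $C_1$, because $\alpha\gamma n\ge C_1\Lambda$ and $\Lambda\ge\ln(2/\gamma)$.

**A small score implies a small error.** Given $S_1$ in the event of Lemma 5, the candidates with $\varphi(g)\le8\gamma$ form a fixed set of size at most $e^{4C_0\Lambda}$. A candidate whose true error exceeds $16\gamma$ has $\operatorname{err}(g,S_2)\le8\gamma$ with probability at most $e^{-2\gamma n}$. So, except with probability $\gamma$, every candidate with $\psi(g)\le8\gamma$ has true error at most $16\gamma$.

The four failure probabilities sum to at most $4\gamma$. The expected error is therefore at most $20\gamma$. $\square$

### A.3 Proof of Theorem 2

**The metric.** Suppose that $A$ and $A'$ first differ at level $j$, and let $x$ be uniform in $\Omega$. The point $x$ reaches level $j$ with probability $2^{-2k(j-1)}$.

The classifiers $h_A$ and $h_{A'}$ can disagree only if $x$ reaches level $j$ and $v_j\in\{A_ja_j,A'_ja_j\}$. They do disagree if, in addition, $A_ja_j\ne A'_ja_j$ and the matrix that satisfies the first equation fails the second. We have $\Pr[A_ja_j\ne A'_ja_j]\ge1/2$, and the second equation fails with conditional probability $1-2^{-k}\ge1/2$. Hence the disagreement probability lies between $\frac12\cdot2^{-k(2j-1)}$ and $2\cdot2^{-k(2j-1)}$.

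A member of $\mathcal H$ is specified by $2k^2$ matrices, each with $2^d$ possible values. Give level $j$ of copy $i$ the index $t=2k(j-1)+i$, so that $2^{-i}2^{-k(2j-1)}=2^{-k-t}$. If $h$ and $h'$ first differ at index $t$, then summing over the copies gives

$$\tfrac12\cdot2^{-k-t}\le\rho_{\mathcal U}(h,h')\le8\cdot2^{-k-t}.\tag{7}$$

By (7), the members of a ball of radius $R$ agree with its center at every index with $2^{-k-t}>2R$. Partition the ball according to the matrices at the indices with $R/16<2^{-k-t}\le2R$. There are at most five such indices, and each part has diameter at most $R/2$. So the doubling dimension is at most $5d$.

By (7) again, distinct hypotheses are at distance at least $2^{-2k^2-k-1}$. This exceeds $96/\lambda$ when $k\ge3$. Hence $N(96/\lambda)=|\mathcal H|=2^{2k^2d}$.

**The learner.** For each copy $i$, form a dataset by replacing the examples from all other copies with $(\bot,+1)$. Run $\mathcal A$ on it with privacy parameter $\alpha/2$ and $\gamma=\epsilon/(160k)$, and use the result on copy $i$. Changing one input example affects at most two of these datasets, each in one position. The combined learner is therefore $\alpha$-private.

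Since $\mathcal U(i,x)\le1/|\Omega|$, a $\kappa$-smooth distribution induces on each copy a distribution covered by Proposition 2. The total expected error is at most $2k\cdot20\gamma=\epsilon/4$. By Markov's inequality, the error is at most $\epsilon$ with probability at least $3/4$. All runs share the same sample, whose size is

$$O\left(\frac{\Lambda}{\alpha\gamma}\right)=O\left(\frac{kd+k^3\ln(k\kappa/\epsilon)}{\alpha\epsilon}\right).$$

When $\kappa/\epsilon\le\lambda$, the numerator is $O(kd+k^5)=O(kd)$. Since $k=\Theta(\sqrt{\ln\lambda})$, the last claim of the theorem follows. $\square$

## B Proofs from Section 5

We prove Theorem 3. Put $\gamma=16\epsilon/\kappa\le2\epsilon$. By choosing $\epsilon_0$, we can make $\gamma$ smaller than any fixed constant. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, so that $x=\xi/\|\xi\|$ has law $\mathcal U$.

**The targets.** Fix a unit vector $w_0$. In its orthogonal complement, take a maximal $\sqrt\gamma$-separated subset of the Euclidean ball of radius $\gamma^{1/4}/2$. Map each point $z$ of this subset to $w=\sqrt{1-\|z\|^2}\,w_0+z$, and call the resulting set $W$. Comparing volumes gives

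$$|W|\ge(\gamma^{-1/4}/2)^{n-1}.$$

Each $w\in W$ has $\|w-w_0\|\le\gamma^{1/4}$. The angle $\theta$ between distinct members of $W$ lies in $[\sqrt\gamma,\pi/2]$, so $\sin\theta\ge\sqrt\gamma/2$.

**The distributions.** Let $\mathcal B$ be the law of $x$ given $|w_0\cdot\xi|\ge1$, an event of probability more than $1/4$. For $w\in W$, let $\mathcal S_w$ be the law of $x$ given $|w\cdot\xi|\le\gamma$, an event of probability $p\ge\gamma/2$. The mixture

$$\mathcal D_w=(1-4\epsilon)\mathcal B+4\epsilon\,\mathcal S_w$$

has density at most $4+8\epsilon/\gamma=4+\kappa/2\le\kappa$ relative to $\mathcal U$. By Markov's inequality for the fourth moment,

$$\rho_{\mathcal B}(h_w,h_{w_0})\le4\Pr[|(w-w_0)\cdot\xi|\ge1]\le12\gamma.$$

Thus $(\mathcal D_w,h_w)$ is within total variation $4\epsilon+12\gamma\le28\epsilon$ of $(\mathcal B,h_{w_0})$.

Consider a learner with $m=m(\alpha,\epsilon,\kappa)$ examples, and let $Q$ be its output law on examples from $(\mathcal B,h_{w_0})$. Put $G_w=\{g:\rho_{\mathcal S_w}(g,h_w)\le1/4\}$. This set contains every classifier with error at most $\epsilon$ under $(\mathcal D_w,h_w)$. Lemma 1 therefore gives

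$$Q(G_w)\ge\tfrac12e^{-112\alpha\epsilon m}\quad\text{for all }w\in W.\tag{8}$$

**Each classifier lies in few sets $G_w$.** We work in $L^2$ of the Gaussian measure, and view a classifier as a function of $\xi$ with norm $1$. Define

$$\chi_w(\xi)=p^{-1}\operatorname{sign}(w\cdot\xi)\,\mathbf 1[|w\cdot\xi|\le\gamma].$$

Then $\|\chi_w\|^2=1/p$, and $\langle g,\chi_w\rangle=1-2\rho_{\mathcal S_w}(g,h_w)\ge1/2$ for every $g\in G_w$.

Let $w\ne w'$ be members of $W$ at angle $\theta$. The pair $(w\cdot\xi,w'\cdot\xi)$ has density

$$\frac1{2\pi\sin\theta}\exp\left(-\frac{z^2-2zz'\cos\theta+z'^2}{2\sin^2\theta}\right).$$

On the square $[-\gamma,\gamma]^2$, the exponential factor differs from $1$ by at most $2\gamma^2/\sin^2\theta$. The function $\operatorname{sign}(z)\operatorname{sign}(z')$ integrates to zero over this square. For small $\gamma$, it follows that

$$|\langle\chi_w,\chi_{w'}\rangle|\le\frac1{p^2}\cdot\frac{4\gamma^2}{2\pi\sin\theta}\cdot\frac{2\gamma^2}{\sin^2\theta}\le41\sqrt\gamma\le\frac18.$$

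Suppose that $g$ lies in $t$ of the sets $G_w$. Apply the Cauchy–Schwarz inequality to $g$ and the sum of the corresponding functions $\chi_w$. This gives $t^2/4\le t/p+t^2/8$, and so $t\le8/p\le16/\gamma$.

**Conclusion.** Summing (8) over $W$ now gives $|W|\le(32/\gamma)\,e^{112\alpha\epsilon m}$. Therefore

$$112\,\alpha\epsilon m\ge\frac{n-5}4\ln\frac1\gamma-(n+4)\ln2.$$

For $n\ge6$, we have $(n-5)/4\ge n/24$ and $n+4\le2n$. If $\epsilon_0$ is a small enough universal constant, the right side is at least $\frac n{48}\ln(1/\gamma)\ge\frac n{96}\ln(\kappa/\epsilon)$. $\square$
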